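\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers]{natbib}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vor}{\operatorname{Vor}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\List}{\operatorname{List}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Asymmetric $k$-center under Robust Perturbation Resilience:\\
The Threshold is $\sqrt{\log^* n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric $k$-center has a 2-approximation, while the best ratio for asymmetric $k$-center is
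$\Theta(\log^* n)$. Balcan, Haghtalab, and White showed that this gap disappears on stable inputs:
both problems can be solved exactly if no 2-perturbation of the distances changes the optimal clustering.
A more realistic promise, $(\alpha,\epsilon)$-perturbation resilience, lets an $\alpha$-perturbation move an
$\epsilon$ fraction of the points. Under this promise, $\alpha=2$ still suffices to recover almost all of a symmetric
clustering. For asymmetric instances, a constant $\alpha$ was known to suffice when every cluster has more than
$2\epsilon n$ points, which forces $k<1/(2\epsilon)$.

We determine the resilience needed for general asymmetric instances, up to an additive constant. It is
\[
\alpha=\sqrt{\log^* n-\log^*(1/\epsilon)}\pm O(1).
\]
Above this value, a deterministic polynomial time algorithm correctly clusters all but an $\tilde O(\epsilon^{1/3})$
fraction of the points. Below it, no polynomial time algorithm correctly clusters even two thirds of the points, unless
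$NP\subseteq DTIME(N^{O(\log\log N)})$. For all constants $\alpha$ and $\epsilon>0$, the task is NP-hard.

Thus the equivalence of the symmetric and asymmetric problems fails once any fixed fraction of the points may move.
Resilience still helps, and by exactly a square root: for small fixed $\epsilon$ the threshold is $\sqrt{\log^* n}$,
compared with 2 under exact resilience and $\Theta(\log^* n)$ for approximating the objective.
\end{abstract}

\section{Introduction}

In the $k$-center problem, we choose $k$ of $n$ given points as centers so that the largest distance from the centers to a
point is as small as possible. The worst-case complexity depends on whether distances are symmetric.
If they are, the optimal approximation ratio is 2 \citep{gonzalez,hs}. If they only obey the directed triangle inequality,
the ratio is $\Theta(\log^* n)$ \citep{pv,archer,chuzhoy}.

In clustering, the objective is usually a means of finding a partition, and the partition is of interest only if it does
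not depend on the fine details of the distances. Bilu and Linial \citep{bl} turned this observation into a promise.
An instance is \emph{$\alpha$-perturbation resilient} if its optimal solution survives any stretching of the distances
by factors between 1 and $\alpha$. Balcan, Haghtalab, and White \citep{bhw} proved that $k$-center is solvable in
polynomial time at $\alpha=2$, with or without symmetry, and that it is hard for every $\alpha<2$.
Under this promise, asymmetry costs nothing.

The promise is a demanding one, since a single point near the boundary of two clusters violates it.
For this reason, the same paper argues that guarantees should degrade gracefully when a stability assumption holds only
in part. The standard relaxation is \emph{$(\alpha,\epsilon)$-perturbation resilience} \citep{liang}, which allows a
perturbation to move $\epsilon n$ points. The goal is then to classify most of the points correctly.
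For symmetric $k$-center nothing is lost: at $\alpha=2$, any 2-approximation misclassifies at most $\epsilon n$ points.
For asymmetric $k$-center, \citep{bhw} gives the same guarantee at $\alpha=3$, provided that every optimal cluster has more
than $2\epsilon n$ points. When $\epsilon$ is a constant, this proviso makes $k$ a constant, and exhaustive search already
applies. For general $k$, the only method we know of in the literature is to assume $\alpha=\Omega(\log^* k)$ and
run a worst-case approximation algorithm.

This leaves a basic question open. \emph{Is asymmetry still free when a small fraction of the data is unstable?
If not, how much resilience is needed?}

\subsection{Our results and techniques}

We answer both questions. Let $\log^{(j)}$ be the $j$-fold iterate of $\log_2$. For $1/n\le\epsilon\le 1/10$, define
\[
\Delta(n,\epsilon)=\max\{j\ge 0:\log^{(j)}n\ge 1/\epsilon\}.
\]
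This number is within 1 of $\log^* n-\log^*(1/\epsilon)$. A clustering has \emph{error} $\eta$ if it agrees with the
optimal clustering after at most $\eta n$ points are deleted.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let the integer $\alpha=\alpha(n)\ge1$ and the rational
$\epsilon=\epsilon(n)\in[1/n,1/10]$ be computable in time polynomial in $n$. Consider $(\alpha,\epsilon)$-perturbation
resilient instances of asymmetric $k$-center on $n$ points.
\begin{enumerate}
\item If $\alpha\ge 17$ and $\alpha^2-3\alpha-3\ge\Delta(n,\epsilon)$, then a deterministic polynomial time algorithm
achieves error $O(\epsilon^{1/3}\log^2(1/\epsilon))$.
\item If $\alpha^2+C\le\Delta(n,\epsilon)$ for all large $n$, then no polynomial time algorithm achieves error $1/3$,
unless $NP\subseteq DTIME(N^{O(\log\log N)})$. If $\alpha$ and $\epsilon$ are constants, achieving error $1/3$ is NP-hard.
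\end{enumerate}
\end{theorem}

So for all sufficiently small $\epsilon$, the problem turns from hard to easy at $\alpha=\sqrt{\Delta(n,\epsilon)}\pm O(1)$.
Equivalently, at a large fixed $\alpha$, the largest fraction of unstable points that an efficient algorithm can tolerate is
$1/\log^{(\alpha^2\pm O(\alpha))}n$. The theorem makes no assumption on $k$ or on the cluster sizes.
The algorithm needs resilience only to perturbations that obey the triangle inequality, while the hard instances are
resilient to all perturbations. Table~\ref{tab:results} compares the theorem with earlier work.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Instances} & \textbf{Resilience $\alpha$} & \textbf{Error} & \textbf{Source}\\ \hline\hline
Symmetric & $2$ & $\epsilon$ & \citep{gonzalez,bhw}\\ \hline
Asymmetric, $\epsilon=0$ & $2$ & $0$ & \citep{bhw}\\ \hline
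Asymmetric, all clusters $>2\epsilon n$ & $3$ & $\epsilon$ & \citep{bhw}\\ \hline
Asymmetric & $O(\log^* k)$ & $\epsilon$ & \citep{archer,bhw}\\ \hline\hline
Asymmetric & $\sqrt{\Delta(n,\epsilon)}+O(1)$ & $\tilde O(\epsilon^{1/3})$ & Theorem~\ref{thm:alg}\\ \hline
Asymmetric & $\sqrt{\Delta(n,\epsilon)}-O(1)$ & $1/3$ is hard & Theorem~\ref{thm:hard}\\ \hline
\end{tabular}
\caption{Recovering the optimal $k$-center clustering under $(\alpha,\epsilon)$-perturbation resilience.}
\label{tab:results}
\end{table}

\paragraph{An algorithm below the approximation threshold.}
Resilience says that every $\alpha$-approximate solution gives nearly the right clustering, but for
$\alpha\approx\sqrt{\log^* n}$ we cannot expect to find such a solution. In Section~\ref{sec:alg} we instead open too many
centers and bound the damage. If some $\alpha$-approximation leaves $t$ centers unused, those centers can be placed
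anywhere, and a sampling argument shows that even a moderate multiple of $t$ extra centers changes little.
The difficulty is to choose the number of extra centers without knowing the optimal radius. We read it off from the drop in
the value of the covering linear program when the radius is multiplied by $\alpha-1$.
We then add a set of centers that no small set can outbid on many points, an idea from committee selection in voting theory.
This lets us compare our solution with an $\alpha$-approximation that we never compute.

\paragraph{Hardness of recovering the clustering.}
In Section~\ref{sec:hard} we map each formula to an instance that is resilient whether or not the formula is
satisfiable. In one case almost all points lie in a single cluster, and in the other they form many small clusters.
The reduction attaches the bulk of the points to a layered covering instance in the style of \citep{chuzhoy}, and it holds a
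reserve of centers that is released only in the unsatisfiable case.
We also show that for constant $\alpha$, error $O(\epsilon)$ is NP-hard even when perturbations move only $n^{\delta}$
points (Corollary~\ref{cor:pad}).

\paragraph{Why a square root.}
In the reduction, the factor $\alpha$ is paid twice. If the optimal radius is 1 in the satisfiable case, then the reserve
must stay locked up to radius $\alpha$. So the optimal radius exceeds $\alpha$ in the unsatisfiable case, and there we must
control all solutions of radius about $\alpha^2$. The covering instance can have only about $\log^* n$ layers.
The two cases in the proof of Lemma~\ref{lem:anchor} mirror these two factors.

\subsection{Related work}

\paragraph{Asymmetric $k$-center.}
Panigrahy and Vishwanathan \citep{pv} gave an $O(\log^* n)$-approximation, and Archer \citep{archer} improved it to
$O(\log^* k)$. Chuzhoy et al.\ \citep{chuzhoy} proved hardness of $\log^* n-O(1)$ under the complexity assumption used here,
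building on the hardness of hypergraph vertex cover \citep{dgkr}. We use ideas from all four papers and indicate where.

\paragraph{Perturbation resilience.}
For symmetric center-based objectives, the resilience sufficient for exact clustering was lowered from 3 \citep{abs}
to $1+\sqrt2$ \citep{liang} and then to 2 \citep{amm}. Chekuri and Gupta \citep{cg} showed that the natural linear
programs for symmetric and asymmetric $k$-center are integral on 2-perturbation resilient instances.
Guarantees for individual resilient clusters appear in \citep{bw,bhw}. Certified algorithms \citep{mm} return a solution that
is optimal for some $\alpha$-perturbation, and so they handle $(\alpha,\epsilon)$-perturbation resilience. They are also
$\alpha$-approximations, so they are ruled out at $\alpha\approx\sqrt{\log^* n}$.

\paragraph{Robust stability notions.}
The results under $(\alpha,\epsilon)$-perturbation resilience for $k$-median \citep{liang}, asymmetric $k$-center
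\citep{bhw}, and non-uniform $k$-center \citep{band} assume large clusters. Without that assumption, \citep{bhw} shows by
padding that the objective value remains hard to approximate. On those padded instances, error $\epsilon$ is trivial to achieve,
so they say nothing about recovery. The aim of finding a clustering without approximating the objective comes from the work of
Balcan, Blum, and Gupta \citep{bbg} on approximation stability.

\section{Preliminaries and basic properties}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points, an integer $1\le k<n$, and an \emph{asymmetric distance} $d$.
That is, $d(u,v)\ge0$ with equality only for $u=v$, and $d(u,w)\le d(u,v)+d(v,w)$. For $X\subseteq S$, put
$d(X,u)=\min_{x\in X}d(x,u)$, with $d(\emptyset,u)=\infty$, and $\cost(X)=\max_u d(X,u)$.
Let $r^*$ be the least cost of a set of $k$ points. An \emph{optimal clustering} is a partition obtained by assigning each
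point to a nearest member of an optimal set of $k$ centers, with ties broken in any way. We fix one and call it $\OPT$.

For partitions $\cP$ and $\cP'$ of $S$, with any numbers of parts, let $\dist(\cP,\cP')$ be the least number of points whose
deletion makes them equal. This function obeys the triangle inequality. We call $\cP$ and $\cP'$ \emph{$\epsilon$-close} if
$\dist(\cP,\cP')\le\epsilon n$. For two $k$-clusterings, this is the usual count of misclassified points under the best
matching of the clusters. The \emph{disagreement graph} of $\cP$ and $\cP'$ joins two points if they share a part in
exactly one of the partitions. Its minimum vertex cover has size $\dist(\cP,\cP')$.

A function $d'$ is an \emph{$\alpha$-perturbation} if $d\le d'\le\alpha d$ on all ordered pairs.

\begin{definition}[\citep{liang,bhw}]
An instance satisfies \emph{$(\alpha,\epsilon)$-perturbation resilience}, or $(\alpha,\epsilon)$-PR, if every optimal
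clustering under every $\alpha$-perturbation is $\epsilon$-close to $\OPT$. It satisfies the weaker condition
\emph{$(\alpha,\epsilon)$-MPR} if this holds for the $\alpha$-perturbations that obey the triangle inequality.
\end{definition}

Each point $u$ ranks the points $x\in S$ by increasing $d(x,u)$, breaking ties by a fixed order.
Its first choice in $X$ is its \emph{favorite} in $X$, and $\Vor(X)$ is the partition of $S$ by favorites.
The algorithm uses resilience only through the next lemma, which is essentially from \citep{bhw}.

\begin{lemma}\label{lem:approx}
In an $(\alpha,\epsilon)$-MPR instance, if $|X|=k$ and $\cost(X)\le\alpha r^*$, then $\Vor(X)$ is $\epsilon$-close to $\OPT$.
\end{lemma}

\begin{proof}
Let $\phi(z)=\max\{z,\alpha\min(z,r^*)\}$ and $d'=\phi\circ d$. Then $d'$ is an $\alpha$-perturbation. Since $\phi(z)$ is
nondecreasing and $\phi(z)/z$ is nonincreasing, $d'$ obeys the triangle inequality. The optimal cost under $d'$ is
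$\phi(r^*)=\alpha r^*=\phi(\alpha r^*)$, so $X$ is optimal under $d'$. A nearest center under $d$ is also nearest under $d'$.
Hence $\Vor(X)$ is an optimal clustering under $d'$.
\end{proof}

Let $\In_\rho(v)=\{u:d(u,v)\le\rho\}$. For $y\in\mathbb{R}_{\ge0}^S$, write $y(A)=\sum_{x\in A}y_x$ and $|y|=y(S)$.
We call $y$ a \emph{$\rho$-cover} if $y(\In_\rho(v))\ge1$ for all $v$. Let $\tau(\rho)$ be the least mass $|y|$ of a
$\rho$-cover. It is the value of a linear program, it is nonincreasing in $\rho$, and $\tau(r^*)\le k$.
We will also use the standard bound for the greedy hitting set algorithm.

\begin{fact}\label{fact:greedy}
Suppose each of $m$ subsets of $S$ has $y$-mass at least $\theta$. If we repeatedly choose a point that lies in the most
sets not yet hit, then after $g$ steps at most $me^{-g\theta/|y|}$ sets are not hit.
\end{fact}

\begin{proof}
By averaging over $y$, some point lies in at least a $\theta/|y|$ fraction of the remaining sets.
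\end{proof}

\section{Asymmetric $k$-center under $(\alpha,\epsilon)$-perturbation resilience}\label{sec:alg}

In this section we prove the first part of Theorem~\ref{thm:main}. Let $L_0=n$ and $L_{i+1}=\max\{1,\log_2L_i\}$.

\begin{theorem}\label{thm:alg}
Let $\alpha\ge17$ be an integer, let $0<\epsilon\le1/10$, and put $j=\alpha^2-3\alpha-1$. On an $(\alpha,\epsilon)$-MPR
instance, Algorithm~\ref{alg:main} runs in polynomial time and returns $k$ centers whose Voronoi partition has error
\[
O\!\left(\epsilon^{1/3}\log^2(1/\epsilon)+\epsilon L_j^2\right).
\]
\end{theorem}

If $j\ge\Delta(n,\epsilon)+2$, then $L_j\le\log_2(1/\epsilon)$, so part 1 of Theorem~\ref{thm:main} follows.
We may assume $\alpha\le n+17$, since lowering a larger $\alpha$ to this value preserves the promise and leaves $L_j=1$.

Throughout the section, $r$ is the smallest pairwise distance with $\tau(r)\le k$, so that $0<r\le r^*$. The \emph{slack} of
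the instance is
\[
s=k-\tau\big((\alpha-1)r\big).
\]

\noindent\textbf{Proof idea.}
When $s\le 2$, we find a 16-approximation and apply Lemma~\ref{lem:approx}. In general, we compute a set $X_0$ of
$k+O(sL_j)$ centers. We show that there is an $\alpha$-approximation $Y$ that leaves at least $s/2$ centers unused and has only
$O(s)$ centers outside $X_0$. The unused centers imply that every moderately larger superset of $Y$ gives nearly the right
clustering. We do not know $Y\setminus X_0$, and these few centers could attract most of the points.
So we add a \emph{guard set} $G$, chosen so that no set of $O(s)$ centers can attract many points away from it. Then
\[
\Vor(X_0\cup G)\approx\Vor(X_0\cup G\cup Y)\approx\OPT .
\]

\begin{algorithm}[h]
\caption{\textsc{Asymmetric $k$-center under $(\alpha,\epsilon)$-MPR}}\label{alg:main}
\textbf{Input:} an instance $(S,d,k)$ and the parameters $\alpha,\epsilon$.
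\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Compute $r$ and $s$.
\item Apply Lemma~\ref{lem:dichotomy}. If it finds at most $k$ centers of cost at most $16r$, pad them to $k$ centers and return
them.
\item Compute the set $X_0$ of Lemma~\ref{lem:base}.
\item Choose a rational $\eta\in[\epsilon^{1/3}/2,\epsilon^{1/3}]$. Compute the guard set $G$ of Lemma~\ref{lem:guard} with
$\beta=5s$.
\item Let $\hat X=X_0\cup G$, padded with arbitrary points if it has fewer than $k$ members.
\end{enumerate}
\textbf{Output:} the $k$ members of $\hat X$ with the largest cells in $\Vor(\hat X)$.
\end{algorithm}

\subsection{Covering with few extra centers}

The first lemma opens a center wherever a fractional cover fails to grow. It plays the role of the center-capturing
phase of \citep{pv}, and it is a variant of the fractional reduction in \citep{archer}.

\begin{lemma}\label{lem:growth}
Let $Z\subseteq S$, $y\in\mathbb{R}_{\ge0}^S$, $a\ge 0$, and $b>0$. Suppose that $y(\In_b(v))\ge1$ whenever $d(Z,v)>a$.
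In polynomial time we can find $Z'\supseteq Z$ and $\hat y\ge0$ such that
\begin{enumerate}
\item $|Z'|+|\hat y|\le|Z|+|y|$,
\item $\hat y(\In_b(v))\ge1$ whenever $d(Z',v)>\max(a,3b)$, and
\item $\hat y(\In_{2b}(v))\ge3/2$ whenever $d(Z',v)>\max(a+b,4b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $Z'=Z$. Suppose some $v$ has $d(Z',v)>\max(a+b,4b)$ and $y(\In_{2b}(v))<3/2$. Put $I=\In_b(v)$ and
$J=\In_{2b}(v)$. Each $u\in I$ has $d(Z,u)>a$, so $\In_b(u)$ is a subset of $J$ of mass at least 1. In particular $y(I)\ge 1$.
For $w\in J$, let $O_w=\{u\in I:d(w,u)\le b\}$. Then
\[
\sum_{w\in J}y_w\,y(O_w)=\sum_{u\in I}y_u\,y(\In_b(u))\ge1,
\]
so some $w$ has $y(O_w)>2/3$. For each $u\in I$, the masses of $O_w$ and $\In_b(u)$ sum to more than $y(J)$. These two subsets of
$J$ therefore intersect, which gives $d(w,u)\le2b$. Add $w$ to $Z'$, mark the points of $I$, and repeat until no such $v$ exists.
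Let $\hat y$ be $y$ with the marked points set to zero.

Every marked point is within $2b$ of $Z'$. Thus $\In_b(v)$ has no marked point if $d(Z',v)>3b$, and $\In_{2b}(v)$ has none if
$d(Z',v)>4b$. It follows that the sets $I$ of different iterations are disjoint, and each has mass at least 1. This gives
(1). Together with the hypothesis and the stopping rule, the same observation gives (2) and (3).
\end{proof}

\begin{lemma}\label{lem:dichotomy}
In polynomial time we can find one of the following.
\begin{enumerate}
\item A set of at most $k$ centers of cost at most $16r$.
\item A set $Z$ and a vector $\hat y\ge 0$ such that $\hat y(\In_r(v))\ge1$ whenever $d(Z,v)>3r$. In this case $s>2$, and
$p=k-|Z|$ satisfies $1\le|\hat y|\le p\le3s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_0=\emptyset$, and let $y_0$ be an $r$-cover of mass at most $k$. For $i=1,2,3$, apply Lemma~\ref{lem:growth} to
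$(Z_{i-1},y_{i-1})$ with $(a,b)$ equal to $(0,r)$, $(4r,2r)$, and $(8r,4r)$, respectively. Call the result $(Z_i,\hat y_i)$ and
put $y_i=\frac23\hat y_i$. Part 3 of the lemma supplies the hypothesis of the next application. Part 1 gives, by induction,
\[
|Z_i|+(3/2)^i|y_i|\le k .
\]
If $\cost(Z_3)\le16r$, we have the first outcome. Otherwise some point is farther than $16r$ from $Z_3$. Every such point $v$ has
$y_3(\In_{8r}(v))\ge1$. Hence $|y_3|\ge1$, and $\mathbf 1_{Z_3}+y_3$ is a $16r$-cover of mass at most
$k-\frac{19}{8}|y_3|<k-2$. Since $\alpha-1\ge16$, we get $s>2$.

Take $Z=Z_1$ and $\hat y=\hat y_1$. The covering property is part 2 of Lemma~\ref{lem:growth}. It applies to at least one
point, so $1\le|\hat y|\le p$. Finally, $\mathbf 1_Z+\frac23\hat y$ is a $4r$-cover of mass at most $k-p/3$, so $p\le3s$.
\end{proof}

From now on we assume the second outcome. We cover the points that are far from $Z$ by the recursive greedy method of
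\citep{pv}, stopped after $j$ rounds.

\begin{lemma}\label{lem:base}
In polynomial time we can find $X_0\supseteq Z$ with $|X_0|\le k+15sL_j$ and $\cost(X_0)\le(\alpha-1)(\alpha-2)r$.
\end{lemma}

\begin{proof}
Call $v$ \emph{far} if $d(Z,v)>3r$. We construct sets $A_i$ of far points such that $|A_i|\le5pL_i$, and such that each point $u$
has $d(A_i,u)\le ir$ or $d(Z,u)\le(i+3)r$. Let $A_0$ be the set of all far points.

Given $A_i$, run $\lceil p\ln(5L_i)\rceil$ greedy steps on the sets $\In_r(v)$, $v\in A_i$. By Fact~\ref{fact:greedy} applied to
$\hat y$, at most $p$ of these sets are not hit, and we choose one point from each of them. The number of chosen points is at most
$p(\ln(5L_i)+2)\le5pL_{i+1}$. Let $A_{i+1}$ consist of the chosen points that are far. Each $v\in A_i$ has
$d(A_{i+1},v)\le r$ or $d(Z,v)\le4r$, so the invariant holds for $i+1$.

Take $X_0=Z\cup A_j$, and note that $j+3=(\alpha-1)(\alpha-2)$.
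\end{proof}

\subsection{A nearby approximation with unused centers}

The next lemma is the main structural step. It shows that the computable quantity $s$ controls the instance however far $r$ is
from $r^*$.

\begin{lemma}\label{lem:anchor}
There is a set $Y$ with $\cost(Y)\le\alpha r^*$, $|Y|\le k-\lceil s/2\rceil$, and $|Y\setminus X_0|\le5s$.
\end{lemma}

\begin{proof}
Let $D$ be an optimal set of $k$ centers, and put $\rho=(\alpha-1)r$. Call $c\in D$ \emph{missed} if $d(X_0,c)>(\alpha-1)r^*$.
We first show that at most $4s$ centers are missed.

Case 1: $r^*>(\alpha-2)r$. Then $\cost(X_0)\le(\alpha-1)r^*$ by Lemma~\ref{lem:base}, so no center is missed.

Case 2: $r^*\le(\alpha-2)r$. Let $D'=\{c\in D:d(Z,c)>3r\}$. This set contains every missed center. If $d(c,u)\le r^*$ for some
$c\in D'$, then $\In_r(c)\subseteq\In_{\rho}(u)$, so $\hat y(\In_\rho(u))\ge1$. Hence $\mathbf 1_{D\setminus D'}+\hat y$ is a
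$\rho$-cover, and
\[
k-s=\tau(\rho)\le k-|D'|+p .
\]
Therefore $|D'|\le s+p\le4s$.

Next we save some centers. Join $c,c'\in D$ if $\In_\rho(c)$ and $\In_\rho(c')$ intersect, and take a maximal matching, with $\nu$
edges. The sets $\In_\rho(c)$ of the unmatched centers are pairwise disjoint, so $\tau(\rho)\ge k-2\nu$. Thus
$\nu\ge\lceil s/2\rceil$.

Form $Y$ from $D$ as follows. Choose exactly $\lceil s/2\rceil$ matched pairs $\{c,c'\}$, and replace each pair by one point of
$\In_\rho(c)\cap\In_\rho(c')$. Of the other centers, keep those that are missed, and replace each of the rest by its favorite in
$X_0$. Every $c\in D$ has $d(Y,c)\le(\alpha-1)r^*$, so $\cost(Y)\le\alpha r^*$. Also $|Y|\le k-\lceil s/2\rceil$ and
$|Y\setminus X_0|\le\lceil s/2\rceil+4s\le5s$.
\end{proof}

In \citep{bhw}, unused centers are placed as ``dummies'' to contradict the assumption that all clusters are large.
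Here there is no contradiction to be had. Instead, random dummies extend resilience to sets of more than $k$ centers.

\begin{lemma}\label{lem:amplify}
In an $(\alpha,\epsilon)$-MPR instance, let $\cost(Y)\le\alpha r^*$ and $|Y|=k-t$ with $t\ge2$. Then every $X\supseteq Y$ with
$|X|\ge k$ satisfies
\[
\dist(\Vor(X),\OPT)\le4\left(1+\frac{|X|-k}{t}\right)^2\epsilon n .
\]
\end{lemma}

\begin{proof}
Let $m=|X\setminus Y|=t+|X|-k$. Let $M$ be a maximal matching in the disagreement graph of $\Vor(X)$ and $\OPT$, so that
$\dist(\Vor(X),\OPT)\le2|M|$. Choose a uniformly random $t$-subset $R$ of $X\setminus Y$. Say that a pair in $M$ \emph{survives} if
the favorites in $X$ of both its points belong to $Y\cup R$. Each pair survives with probability at least
$\frac{t(t-1)}{m(m-1)}\ge\frac{t^2}{2m^2}$.

A surviving pair is an edge of the disagreement graph of $\Vor(Y\cup R)$ and $\OPT$. By Lemma~\ref{lem:approx}, that graph has a
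vertex cover of size at most $\epsilon n$. So for every $R$, at most $\epsilon n$ pairs survive. Taking expectations gives
$|M|\le2(m/t)^2\epsilon n$.
\end{proof}

\subsection{Guarding against the unknown centers}

View each point as a voter who ranks the possible centers. We want a small committee that few voters would leave for an outsider.
The minimax argument below is the one behind the stable lotteries of Cheng, Jiang, Munagala, and Wang \citep{cjmw}; see also
\citep{jmw}. It matters here that the size bound has no factor depending on $n$.

\begin{lemma}\label{lem:guard}
Given $\beta\ge1$ and $0<\eta<1/2$, we can find in polynomial time a set $G$ with $|G|\le\lceil(4\beta/\eta)\ln(1/\eta)\rceil$ and
the following property. For every $B\subseteq S$ with $|B|\le\beta$, at most $2\eta n$ points have their favorite in $G\cup B$
outside $G$.
\end{lemma}

\begin{proof}
Let $T=2\beta/\eta$. Let $N(u,x)$ be the prefix of the ranking of $u$ that ends with $x$. For a probability vector $w$ on $S$, define
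\[
f_x(w)=\sum_{u\in S}\max\{0,\,1-T\,w(N(u,x))\}.
\]
For any probability vector $\mu$ and any $u$, the points $x$ with $\mu(N(u,x))<1/T$ form a prefix of $\mu$-mass less than $1/T$.
Hence $\sum_x\mu_xf_x(\mu)\le n/T$. Each $f_x$ is convex and continuous, so the minimax theorem gives
\[
\min_w\max_xf_x(w)=\max_\mu\min_w\sum_x\mu_xf_x(w)\le n/T .
\]
We compute a minimizer $w$ by linear programming.

Let $N_u$ be the shortest prefix of the ranking of $u$ with $w(N_u)\ge1/(2T)$. Let $G$ be the result of $\lceil2T\ln(1/\eta)\rceil$
greedy steps on the sets $N_u$. By Fact~\ref{fact:greedy}, $G$ misses at most $\eta n$ of them.

Now fix $B$. For each $x\in B$, at most $2f_x(w)\le2n/T$ points $u$ have $w(N(u,x))<1/(2T)$. Over all of $B$, this accounts for at
most $\eta n$ points. Every other point $u$ has $N_u\subseteq N(u,x)$ for all $x\in B$. If $G$ also meets $N_u$, then the favorite of
$u$ in $G\cup B$ lies in $G$.
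\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
All steps take polynomial time. If the algorithm returns in step 2, its centers have cost at most $16r\le\alpha r^*$, and the error is
at most $\epsilon$ by Lemma~\ref{lem:approx}.

Otherwise $s>2$. Take $Y$ from Lemma~\ref{lem:anchor}, and put $t=k-|Y|\ge\lceil s/2\rceil\ge2$ and $X=\hat X\cup Y$. Then
$0\le|X|-k\le15sL_j+|G|+5s$, so
\[
1+\frac{|X|-k}{t}=O\!\left(L_j+\eta^{-1}\log(1/\eta)\right).
\]
By Lemma~\ref{lem:guard} with $B=Y\setminus X_0$, all but $2\eta n$ points have the same favorite in $\hat X$ and in $X$.
Combining this with Lemma~\ref{lem:amplify}, the number $E=\dist(\Vor(\hat X),\OPT)$ satisfies
\[
E/n\le2\eta+O\!\left(\epsilon L_j^2+\epsilon\eta^{-2}\log^2(1/\eta)\right)
=O\!\left(\epsilon^{1/3}\log^2(1/\epsilon)+\epsilon L_j^2\right).
\]
Since $\OPT$ has $k$ parts, the $k$ largest cells of $\Vor(\hat X)$ contain at least $n-E$ points. These points keep their favorites
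when the other centers are discarded. So the output is within distance $E$ of $\Vor(\hat X)$, and within $2E$ of $\OPT$.
\end{proof}

\section{Hardness under $(\alpha,\epsilon)$-perturbation resilience}\label{sec:hard}

In this section we prove the second part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hard}
For every fixed integer $\alpha\ge1$ and fixed $0<\epsilon\le1/10$, it is NP-hard to find a clustering of error $1/3$ in
$(\alpha,\epsilon)$-PR instances of asymmetric $k$-center. Moreover, there is a constant $C$ such that, if $\alpha(n)$ and
$\epsilon(n)$ are as in Theorem~\ref{thm:main} and $\alpha^2+C\le\Delta(n,\epsilon)$ for all large $n$, then a polynomial time
algorithm for this task implies $NP\subseteq DTIME(N^{O(\log\log N)})$.
\end{theorem}

\noindent\textbf{Proof idea.}
We build a layered graph whose vertices carry $K$ colors. If the formula is satisfiable, far fewer than $K$ centers cover the graph
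at radius 1. If it is not, every cover of radius below $\alpha^2+1$ uses almost all of the colors, however many centers it has.
Almost all points of the instance lie in $K$ blocks, one for each color. A block follows a center of its own color if there is one,
and otherwise it joins a common root. The blocks have no outgoing arcs, so spare centers cannot break them up.

\subsection{A layered covering instance}

A \emph{label cover} instance consists of a bipartite graph with sides $A$ and $B$, alphabets $\Sigma$ and $\Sigma'$, and a map
$\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$.
We use the PCP theorem \citep{as,almss} with parallel repetition \citep{raz}, in the regular form of \citep{feige}.

\begin{theorem}[\citep{as,almss,raz,feige}]\label{thm:lc}
For every $0<\gamma\le1/2$, a 3SAT formula $\psi$ of size $N$ can be transformed in time $N^{O(\log(1/\gamma))}$ into a label cover
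instance on a biregular graph, with degrees and alphabet sizes at most $(1/\gamma)^{O(1)}$. If $\psi$ is satisfiable, some labeling
satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction of the edges.
\end{theorem}

The next two lemmas follow the plan of Chuzhoy et al.\ \citep{chuzhoy}, who obtain a similar set system from \citep{dgkr}.
We give direct proofs of the versions we need. Hyperedges are nonempty and may be repeated.

\begin{lemma}\label{lem:hyper}
There is an integer $c\ge1$ such that, given $\psi$ and an integer $q\ge8$, we can construct a hypergraph $(V,E)$ in time
$N^{O(\log q)}2^{q^c}$ with $|V|\ge q$, $1\le|E|\le2^{q^c}|V|$, and the following properties.
\begin{enumerate}
\item If $\psi$ is satisfiable, some set of $|V|/q$ vertices meets every hyperedge.
\item Otherwise, every set of at least $|V|/q$ vertices contains at least $2^{-q^c}|E|$ hyperedges.
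\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:lc} with $\gamma=q^{-7}$. Let $V_a=\{a\}\times[q]^\Sigma$ and $V=\bigcup_{a\in A}V_a$. For $\sigma\in\Sigma$,
let $P(a,\sigma)=\{(a,x):x_\sigma=1\}$. A \emph{triple} $(a,b,a')$ consists of a vertex $b\in B$ and two of its neighbors, possibly
equal. A pair of labels $(\sigma,\sigma')$ is \emph{consistent} for the triple if $\pi_{ab}(\sigma)=\pi_{a'b}(\sigma')$.

For each triple, include as a hyperedge every nonempty subset of $V_a\cup V_{a'}$ of size at most $|\Sigma|^2$ that meets
$P(a,\sigma)\cup P(a',\sigma')$ for all consistent pairs. There are at most $|A|q^{O(1)}$ triples. Each contributes at least one and at
most $(2q^{|\Sigma|}+1)^{|\Sigma|^2}=2^{q^{O(1)}}$ hyperedges. This gives the bounds on size and time.

If a labeling $\lambda$ satisfies all edges, then $\bigcup_aP(a,\lambda(a))$ meets every hyperedge and has size $|V|/q$.

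Suppose $\psi$ is unsatisfiable, and let $|U|\ge|V|/q$. Call $a$ \emph{dense} if $|U\cap V_a|\ge|V_a|/(2q)$. At least a $1/(2q)$
fraction of $A$ is dense. By biregularity and the Cauchy--Schwarz inequality, at least a $1/(4q^2)$ fraction of the triples have both
ends dense. For dense $a$, let $\List(a)=\{\sigma:U\cap P(a,\sigma)=\emptyset\}$. Then $(1-1/q)^{|\List(a)|}\ge1/(2q)$, so
$|\List(a)|\le q\ln(2q)\le q^2$.

Call a triple with dense ends \emph{blocked} if $\List(a)\times\List(a')$ contains a consistent pair. Give each dense $a$ with a
nonempty list an independent uniform label from its list, and label the rest of $A$ arbitrarily. A blocked triple receives a
consistent pair with probability at least $q^{-4}$. (If $a=a'$, it always does.) Now label each $b$ by projecting the label of a
random neighbor. The expected fraction of satisfied edges equals the expected fraction of triples that receive a consistent pair.
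So the fraction of blocked triples is at most $q^4\gamma\le1/(8q^2)$.

Thus at least a $1/(8q^2)$ fraction of the triples have dense ends and are not blocked. For such a triple, $U$ meets
$P(a,\sigma)\cup P(a',\sigma')$ for every consistent pair. Choosing one point from each intersection, or any point of $U\cap V_a$ if
there is no consistent pair, gives a hyperedge inside $U$. Hence $U$ contains a $2^{-q^{O(1)}}$ fraction of $E$.
\end{proof}

Let $\exp^{(i)}$ be the $i$-fold iterate of $z\mapsto2^z$, and let $q_0=\max\{8,c+2\}$. In a directed graph, an \emph{ancestor} of
$v$ is a vertex with a path to $v$, including $v$ itself.

\begin{lemma}\label{lem:layers}
Given $\psi$ and integers $h\ge2$ and $q\ge q_0$, put $Q=\exp^{(h-1)}(q^{c+2})$. In time $N^{O(\log Q)}$ we can construct a directed
graph on $W=W_1\cup\dots\cup W_h$ whose arcs go from each layer to the next. Every vertex outside $W_1$ has an in-neighbor,
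$K=|W_1|$ is at least $q$, and the following hold.
\begin{enumerate}
\item If $\psi$ is satisfiable, some set $H$ of at most $2K/\sqrt q$ vertices contains an in-neighbor of every vertex outside $W_1$.
\item Otherwise, for every $T\subseteq W_1$ with $|T|\ge2K/q$, some vertex of $W_h$ has all of its $W_1$-ancestors in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_1=q$ and $q_{i+1}=2^{q_i^{c+1}}$. For $i<h$, let $(V^i,E^i)$ be the hypergraph of Lemma~\ref{lem:hyper} with parameter $q_i$.
Let $W_1$ have $K=\prod_{i<h}|V^i|$ vertices. Given $W_i$, split it into disjoint copies of $V^i$. Let $W_{i+1}$ have one vertex for
each hyperedge of each copy, with arcs from the members of that hyperedge. The splitting is possible because $|W_i|$ is a multiple of
$\prod_{i\le i'<h}|V^{i'}|$.

Since $q_{i+1}\ge q_i4^{q_i^c}$, induction gives $|W_i|\le K\sqrt{q_i}$. Since $q_{i+1}^{c+2}\le2^{q_i^{c+2}}$, we have $q_h\le Q$.
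Also $|V^i|\le N^{O(\log q_{i+1})}$, and $\log q_i$ at least doubles with each step. So $K$, $|W|$, and the running time are
$N^{O(\log Q)}$.

If $\psi$ is satisfiable, let $H$ be the union of the hitting sets of all copies. Then
$|H|\le\sum_i|W_i|/q_i\le K\sum_iq_i^{-1/2}\le2K/\sqrt q$.

If $\psi$ is unsatisfiable, let $U_1=T$, and let $U_{i+1}$ be the set of vertices in $W_{i+1}$ whose in-neighbors all lie in $U_i$.
We claim that $|U_i|\ge2|W_i|/q_i$. If this holds for $i$, then $U_i$ has density at least $1/q_i$ in at least a $1/q_i$ fraction of the
copies of $V^i$. Therefore $|U_{i+1}|/|W_{i+1}|\ge2^{-q_i^c}/q_i\ge2/q_{i+1}$. So $U_h$ is nonempty, and any of its vertices has the
required property.
\end{proof}

\subsection{The clustering instance}

Given $\alpha$ and $\epsilon$, put
\[
h=\alpha^2+1,\qquad \ell=\alpha+\frac1{2\alpha},\qquad q=\max\{q_0,\lceil100/\epsilon^2\rceil\}.
\]
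Note that $\alpha<\ell\le\alpha\ell<h$. Take the graph $W$ of Lemma~\ref{lem:layers}. Give each $x\in W$ a \emph{color}, which is
any one of its ancestors in $W_1$, and a distinct \emph{index} $\iota(x)\in\{1,\dots,|W|\}$. Let $n_0=2|W|+1$, and let $n$ be any
integer with $n\ge qn_0$. We form a weighted directed graph on $n$ points.
\begin{itemize}
\item It contains $W$, whose arcs have length 1.
\item A \emph{root} $o$ has an arc of length 1 to each vertex of $W_1$.
\item A \emph{reserve} $F$ consists of $|W|$ points, each with an arc of length $\ell$ from $o$.
\item The other $n-n_0$ points are split as evenly as possible into \emph{blocks} $M_i$, one for each color $i\in W_1$. Each point
of $M_i$ has an arc of length $(2\alpha)^{-1}$ from $o$, and an arc of length $(2\alpha)^{-1-\iota(x)}$ from each $x\in W$ of color $i$.
\end{itemize}
Let $d(u,v)$ be the minimum of $h$ and the length of a shortest path from $u$ to $v$. This is an asymmetric distance, and its values have
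polynomially many bits. The number of centers is
\[
k=1+|W|+k_0,\qquad\text{where }k_0=\lfloor2K/\sqrt q\rfloor .
\]
We will use the bounds $k\le n_0\le n/q$ and $|M_i|\le2n/K$.

Let $\cP_{\mathrm{one}}$ be the partition with a single part. Let $\cP_{\mathrm{many}}$ consist of the $K$ blocks and one part
containing all other points. Since $K\ge q\ge10^4$, every part of $\cP_{\mathrm{many}}$ has fewer than $n/10$ points, so
\begin{equation}\label{eq:far}
\dist(\cP_{\mathrm{one}},\cP_{\mathrm{many}})>0.9n .
\end{equation}

\begin{lemma}\label{lem:shape}
Let $X$ be a set of at most $k$ centers and let $d'$ be any $\alpha$-perturbation. Let $\cP$ be a partition obtained by assigning each
point to a $d'$-nearest member of $X$. With cost measured under $d$, the following hold.
\begin{enumerate}
\item If $\cost(X)\le\alpha$, then $\dist(\cP,\cP_{\mathrm{one}})\le\epsilon n/2$.
\item If $\psi$ is unsatisfiable and $\cost(X)<h$, then $\dist(\cP,\cP_{\mathrm{many}})\le\epsilon n/2$.
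\end{enumerate}
\end{lemma}

\begin{proof}
The distance to $o$ from any other point is $h$, so $o\in X$ in both cases. Consider $u\in M_i\setminus X$. The distances to $u$ from $o$
and from the vertices of color $i$ are distinct negative powers of $2\alpha$. The distance to $u$ from any other point is at least 1.
An $\alpha$-perturbation cannot close a gap of a factor $2\alpha$. So $u$ is assigned to the center of color $i$ with the largest index
if $X$ has a center of color $i$, and to $o$ otherwise.

(1) Since $\ell>\alpha$, every point of $F$ is a center. At most $k_0$ centers remain apart from $o$ and $F$. Each affects only one
block: the block of its color, or the block containing it. All other blocks lie in the cluster of $o$. The number of points outside this
cluster is therefore at most
\[
n_0+k_0\cdot\frac{2n}K\le\frac{5n}{\sqrt q}\le\frac{\epsilon n}2 .
\]

(2) Let $T$ be the set of colors that do not appear in $X\cap W$. Suppose $|T|\ge2K/q$. By Lemma~\ref{lem:layers}, some $v\in W_h$ has all
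of its $W_1$-ancestors in $T$. Then every ancestor of $v$ in $W$ has its color in $T$, so none of them is a center. The only other point
with a path to $v$ is $o$, and $d(o,v)=h$. This contradicts $\cost(X)<h$.

Hence $|T|<2K/q$. Delete the points outside the blocks, the centers, and the blocks $M_i$ with $i\in T$. What remains of each other block
is assigned to a single center of its own color, so $\cP$ and $\cP_{\mathrm{many}}$ now agree. The number of deleted points is at most
$n_0+k+4n/q\le6n/q\le\epsilon n/2$.
\end{proof}

\begin{lemma}\label{lem:resilient}
The instance is $(\alpha,\epsilon)$-PR for every $\psi$. Moreover, a clustering of error $1/3$ has a cluster with more than $n/2$ points
if and only if $\psi$ is satisfiable.
\end{lemma}

\begin{proof}
A set of centers that is optimal under an $\alpha$-perturbation has cost at most $\alpha r^*$ under $d$.

If $\psi$ is satisfiable, then $\{o\}\cup F\cup H$ has at most $k$ points and cost at most 1. So $\alpha r^*\le\alpha$, and part 1 of
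Lemma~\ref{lem:shape} applies to every optimal clustering under every $\alpha$-perturbation. If $\psi$ is unsatisfiable, we use the set
$\{o\}\cup W$, which has at most $k$ points and cost $\ell$. So $\alpha r^*\le\alpha\ell<h$, and part 2 applies to all of these
clusterings. In either case they are all within $\epsilon n/2$ of one partition, and so they are $\epsilon$-close to $\OPT$.

A clustering of error $1/3$ is within $(1/3+\epsilon/2)n<0.4n$ of $\cP_{\mathrm{one}}$ in the first case, and of $\cP_{\mathrm{many}}$ in
the second. By \eqref{eq:far}, its distance from $\cP_{\mathrm{one}}$ exceeds $n/2$ in the second case. This distance is $n$ minus the
size of its largest cluster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:resilient}, an algorithm with error $1/3$ decides whether $\psi$ is satisfiable. It remains to bound the size of the
instance. If $\alpha$ and $\epsilon$ are constants, then so is $Q$, and taking $n=qn_0$ gives a polynomial time reduction.

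In general, $q^{c+2}\le\exp^{(c_1)}(1/\epsilon)$ for an absolute constant $c_1$, so $Q\le\exp^{(\alpha^2+c_1)}(1/\epsilon)$. Let $C=c_1+3$.
Given $\psi$, choose $n=N^{\lceil\log_2\log_2N\rceil}$ and compute $\alpha(n)$ and $\epsilon(n)$. The hypothesis says that
$\log^{(\alpha^2+C)}n\ge1/\epsilon$, and so $Q\le\log^{(3)}n$. For large $N$ it follows that
\[
qn_0\le N^{O(\log Q)}=N^{o(\log\log N)}\le n .
\]
We can therefore build the instance with exactly $n$ points, and decide $\psi$ in time $n^{O(1)}=N^{O(\log\log N)}$.
\end{proof}

For very small $\epsilon$, Theorem~\ref{thm:alg} gives vanishing error at a constant $\alpha$. Padding shows that the error still cannot be
$O(\epsilon)$, as it is for symmetric instances or large clusters.

\begin{corollary}\label{cor:pad}
Fix integers $\alpha,\lambda\ge1$ and a real $\delta>0$. It is NP-hard to achieve error $\lambda\epsilon$ on $(\alpha,\epsilon)$-PR
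instances, even when $\epsilon n\le n^\delta$.
\end{corollary}

\begin{proof}
Build the instance above for $\alpha$ and $\epsilon_1=1/(10\lambda)$, with $n_1$ points and $k$ centers. Add a second root $o'$ and a new
block of points, each with an arc of length $(2\alpha)^{-1}$ from $o'$. Use polynomially many new points, enough that $n^\delta\ge n_1$.
Define $d$ as before, and allow $k+1$ centers.

The bounds on $r^*$ are unchanged. Under any $\alpha$-perturbation, an optimal solution has cost below $h$. So it contains $o'$, and it
serves the old points by at most $k$ old centers, to which Lemma~\ref{lem:shape} applies. All but at most $k$ of the new points join $o'$.
Since $k\le\epsilon_1n_1/2$, all these clusterings are within $\epsilon_1n_1$ of one partition. The instance is therefore
$(\alpha,\epsilon)$-PR with $\epsilon n=2\epsilon_1n_1\le n^\delta$. A clustering of error $\lambda\epsilon$ misclassifies at most $n_1/5$
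points, so its restriction to the old points decides $\psi$ as in Lemma~\ref{lem:resilient}.
\end{proof}

\section{Conclusion}

We have determined, up to an additive constant, how much resilience is needed to recover an asymmetric $k$-center clustering when an
$\epsilon$ fraction of the points may move. No constant suffices for any fixed $\epsilon>0$, so the equivalence with the symmetric problem
does not extend to this setting. The threshold is nevertheless only the square root of the worst-case approximation ratio.

Two questions remain. First, our algorithm has error $\tilde O(\epsilon^{1/3})$, and we do not know whether error $\tilde O(\epsilon)$ is
possible at the same threshold. Second, when $\epsilon$ is at most an inverse iterated logarithm, our results place the threshold for
vanishing error at or below 17. It would be interesting to know whether it equals 2 in this range, as it does for exact recovery at
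$\epsilon=0$.

\end{document}
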